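\documentclass[a4paper,11pt]{article}
\usepackage[american]{babel}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\EDF}{\textrm{EDF}}
\newcommand{\RM}{\textrm{RM}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\CH}{\mathsf{CH}}
\newcommand{\CP}[1]{\mathsf{C}_{#1}\mathsf{P}}
\newcommand{\act}{\mathrm{act}}
\newcommand{\lcm}{\mathrm{lcm}}
\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\begin{document}

\title{The Complexity of Exact Feasibility Tests for a Fixed Number of Periodic Tasks upon Multiprocessor Platforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact tests for the global scheduling of periodic tasks simulate at least one hyper-period. Upon one processor, integer programming replaces this simulation by a polynomial-time test once the number of tasks is fixed. We show that upon identical multiprocessors this is impossible unless $\mathsf{P}=\PSPACE$. Our main result is that there are \emph{constants} $n_0$ and $m_0$ for which it is $\PSPACE$-complete to decide whether global \EDF{} meets all deadlines of $n_0$ periodic tasks upon $m_0$ processors (parameters in binary, ties broken by task index). This holds under any two of the three classical restrictions: \textit{(i)}~synchronous release, \textit{(ii)}~implicit deadlines, \textit{(iii)}~harmonic periods. Under all three, the problem is polynomial for every fixed number of tasks. We then consider \emph{task}-level fixed priorities. With constrained deadlines and any fixed number of tasks, the problem belongs to the counting hierarchy. Conversely, every language of that hierarchy reduces to the feasibility of global Rate Monotonic for some fixed number of synchronous implicit deadline tasks.
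\end{abstract}

\section{Introduction}\label{intro}

A hard real-time application must be shown, before it is deployed, to meet all of its deadlines. In the model of Liu and Layland~\cite{LL} the application is a list of $n$ pairs of integers $(C_i,T_i)$: at each multiple of $T_i$, task $\tau_i$ requests $C_i$ units of execution, which are due at the next multiple. An \emph{exact feasibility test} for a scheduler decides whether that scheduler serves all these requests in time.

For global scheduling upon multiprocessors, Cucu and Goossens~\cite{CG} obtained exact tests by proving that feasible schedules repeat, so that a finite simulation suffices. For task-level fixed priorities, such as Rate Monotonic (\RM), they bounded the simulation by adding the tasks one at a time. For Earliest Deadline First (\EDF) with offsets they had no such bound, and bounds were found later~\cite{GM,GGC}. All these tests examine at least one hyper-period $P$, the least common multiple of the periods. The authors of~\cite{CG} point out this drawback, and note that harmonic periods mitigate it.

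Is the simulation necessary? The number of jobs in a hyper-period can be exponential in the size of the input even for two tasks. Yet a few periodic tasks form a very regular object, and one might hope to analyze them arithmetically. Upon one processor this hope is justified. For a fixed number of tasks, integer programming in fixed dimension gives polynomial-time exact tests for \EDF~\cite{BRH}, and for fixed priorities in the model above~\cite{BES}. This paper settles the corresponding question for multiprocessors.

\paragraph{Related research.}
Many feasibility problems for recurrent tasks are $\mathsf{NP}$-hard or $\mathsf{coNP}$-hard, already upon one processor~\cite{BRH,ER,BCMM,EY}, while harmonic periods permit polynomial-time uniprocessor tests for sporadic tasks~\cite{BMMW}. Completeness for $\PSPACE$ is known for sporadic tasks upon multiprocessors when the scheduler is part of the input~\cite{GGL}, and was recently obtained for pinwheel scheduling~\cite{Pin}. In these hardness results the number of tasks is part of the input. We are not aware of any earlier hardness result, even for $\mathsf{NP}$, concerning global \EDF{} or global \RM{} with a fixed number of tasks. Notice that for implicit deadlines the \emph{existence} of a valid schedule is decided by a utilization test~\cite{BCPV}; the difficulty lies in predicting what a given scheduler does.

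The result closest in spirit to ours is that of Nguyen and Pak~\cite{NP}: sentences of Presburger arithmetic of fixed shape, in which only the coefficients vary, are complete for the levels of the polynomial hierarchy. We do not use their continued fraction technique. We rely on the description of $\PSPACE$ by five-state computations, due to Cai and Furst~\cite{CF} and based on Barrington's theorem~\cite{Bar}, and on the arithmetical definability of linear time~\cite{Ben,Wra}. Several other ingredients are classical. A queue with several servers sorts their workloads~\cite{KW}. Circuits made of comparators, which cannot copy a value, are studied in~\cite{MS,CFL}, where negation is obtained by carrying each bit together with its complement. Finally, counting quantifiers can express multiplication (see~\cite{Sch}).

\paragraph{This research.}
We consider preemptive global scheduling upon identical processors. Parameters are written in binary, and \EDF{} breaks ties by task index.

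Our main result (Theorem~\ref{thMain} and Corollary~\ref{corMain}) is that \EDF-feasibility is $\PSPACE$-complete for a constant number of Liu and Layland tasks upon a constant number of processors. The hard instances even form a one-parameter family: each $C_i$ and each $T_i$ is a fixed polynomial in a single integer $N$. Consequently, no exact test runs in time $f(n,m)\cdot(\text{input size})^{g(n,m)}$, whatever the functions $f$ and $g$, unless $\mathsf{P}=\PSPACE$. Nor can the test be translated in polynomial time into an integer linear program, unless $\mathsf{NP}=\PSPACE$. The result also holds for harmonic periods, provided that either offsets or arbitrary deadlines are allowed. For synchronous implicit deadline systems with harmonic periods and a fixed number of tasks, we give a polynomial-time test (Theorem~\ref{thEasy}).

The proof shows that the \EDF{} schedule executes a fixed register program over and over, the registers being the completion times of jobs. Such a program can neither copy nor amplify a value, and it has only a constant number of clocks. We show that it can nevertheless evaluate arithmetical formulas on the digits of the current time, and pass the results to a finite automaton.

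For task-level fixed priorities and constrained deadlines, the problems with a fixed number of tasks correspond exactly to the counting hierarchy $\CH$. Each of them belongs to $\CH$ (Theorem~\ref{thUpper}), and each language of $\CH$ reduces to one of them, even for \RM{} and Liu and Layland tasks (Corollary~\ref{corRM}). The distinction between task-level and job-level priorities which appears in~\cite{CG} is therefore also a difference in complexity, unless $\CH=\PSPACE$.

Our constants are large and we do not estimate them. The binary encoding is essential, since simulation takes pseudo-polynomial time when $n$ is fixed.

\paragraph{Organization.}
Section~\ref{model} describes the model. Section~\ref{prelim} puts $\PSPACE$ and $\CH$ in an arithmetical form. Section~\ref{edf} deals with \EDF{} and Section~\ref{ftp} with task-level fixed priorities. Section~\ref{conclusion} concludes.

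\section{Definitions and assumptions}\label{model}

A system $\tau$ consists of tasks $\tau_1,\ldots,\tau_n$. Task $\tau_i$ has an offset $O_i\geq 0$ and a positive execution requirement $C_i$, relative deadline $D_i$ and period $T_i$, all of them integers written in binary. For each $k\geq 0$ it releases a job at time $O_i+kT_i$, which needs $C_i$ units of execution within the next $D_i$ time units. A job is \emph{active} from its release until it completes. Time is discrete, and ``at instant $t$'' means during $[t,t+1)$. We write $P\equals\lcm\{T_1,\ldots,T_n\}$ and $O_{\max}\equals\max_i O_i$.

The system is \emph{synchronous} if all offsets are $0$. Deadlines are \emph{implicit} if $D_i=T_i$ for all $i$, \emph{constrained} if $D_i\leq T_i$ for all $i$, and \emph{arbitrary} if nothing is required. Periods are \emph{harmonic} if, of any two of them, one divides the other.

The platform has $m$ identical processors. At each instant the $m$ active jobs of highest priority are executed, or all of them if there are fewer. Jobs of the same task are served one at a time, oldest first. Under \EDF{} the earlier absolute deadline has the higher priority, and a tie goes to the task of smaller index. Under a \emph{task-level fixed-priority} scheduler the tasks are ordered once and for all; \RM{} orders them by increasing period. As in~\cite{CG}, a system is \emph{$A$-feasible} if scheduler $A$ meets all its deadlines. Every job is assumed to use its whole execution requirement. By predictability~\cite{HL,CG}, the answer is the same if $C_i$ is only an upper bound.

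Our constructions depend on an integer $N\geq 2$. An object is \emph{fixed} if it does not depend on $N$. Unless another variable is indicated, a \emph{polynomial} is a fixed polynomial in $N$ with integer coefficients, and it is \emph{positive} if its value is positive for all $N\geq 2$. We often use the fact that, for any polynomial $a$ and any large enough fixed $e$, we have $|a(N)|<N^e$ for all $N\geq 2$.

\begin{Definition}[Polynomial family]
A \emph{polynomial family} is a sequence of systems $\tau(N)$, $N\geq 2$, with a fixed number of tasks and a fixed number of processors, in which every task parameter is a polynomial.
\end{Definition}

The system $\tau(N)$ can be computed from the binary expansion of $N$ in polynomial time.

The \emph{counting hierarchy} is $\CH\equals\bigcup_k\CP{k}$, where $\CP{0}\equals\mathsf{P}$ and $\CP{k+1}\equals\mathsf{PP}^{\CP{k}}$. It contains the polynomial hierarchy, it is contained in $\PSPACE$, and its levels are closed under complement. Reductions are polynomial-time many-one reductions. We write $[\phi]$ for the truth value, $0$ or $1$, of a statement $\phi$.

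\section{Preliminary results}\label{prelim}

We use three known theorems. Let $\Gamma$ be the set of all maps from $\{1,\ldots,5\}$ to itself.

\begin{Theorem}[\cite{CF}; see also~\cite{HO}]\label{thCF}
For every language $\mathcal{L}\in\PSPACE$ there are a polynomial $p=p(|w|)$ and a polynomial-time computable function $f(w,i)\in\Gamma$, $0\leq i<2^p$, such that $w\in\mathcal{L}$ if and only if $f(w,2^p-1)\circ\cdots\circ f(w,0)$ maps $1$ to $1$.
\end{Theorem}

\begin{Theorem}[\cite{Wag,Tor}]\label{thWT}
For every language $\mathcal{L}\in\CH$ there are polynomials $p_1,\ldots,p_k$ in $|w|$ and a polynomial-time relation $\rho$ such that $w\in\mathcal{L}$ if and only if $\mathsf{M}v_k\cdots\mathsf{M}v_1\,\rho(w,v_1,\ldots,v_k)$. Here $\mathsf{M}v_j$ means ``for more than half of the integers $v_j\in[0,2^{p_j})$''.
\end{Theorem}

\begin{Theorem}[\cite{Ben,Wra}; see also~\cite{CN}, Chapter III]\label{thBW}
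A relation on natural numbers which is decidable in time linear in the binary length of its arguments is definable by a first-order formula over $(\mathbb{N},0,1,+,\times,\leq)$ in which every quantifier is bounded by a term.
\end{Theorem}

We pass from polynomial to linear time by padding. For a binary word $w$ and a constant $c$, let $N_c(w)$ be the integer with binary expansion $1w10^s$, where $s=(|w|+2)^c$. The word $w$ can be recovered from $N_c(w)$ in linear time. A computation which is polynomial in $|w|$ is linear in the length of $N_c(w)$ if $c$ is large enough. We make such an algorithm linear on \emph{all} inputs by giving it a clock and a default answer.

\begin{Definition}[Serial set]
A set $X$ of integers $N\geq 2$ is \emph{serial} if there is a linear-time computable function $g(N,i)\in\Gamma$ such that $N\in X$ if and only if $g(N,N-1)\circ\cdots\circ g(N,0)$ maps $1$ to $1$.
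\end{Definition}

\begin{Lemma}\label{lemSerial}
There is a $\PSPACE$-hard serial set.
\end{Lemma}

\begin{proof}
Apply Theorem~\ref{thCF} to a $\PSPACE$-complete language $\mathcal{L}$. For $N=N_c(w)$ let $g(N,i)$ be $f(w,i)$ if $i<2^p$, and the identity otherwise. If $c$ is large, then $N\geq 2^p$ and $g$ extends to a linear-time function. The map $w\mapsto N_c(w)$ reduces $\mathcal{L}$ to the serial set defined by $g$.
\end{proof}

\begin{Definition}[Threshold formula]
A \emph{linear formula} is a fixed Boolean combination of linear inequalities whose coefficients and constant terms are polynomials. A \emph{threshold formula} of range $R=N^e$, $e\geq 1$, is a fixed expression
\[
\Phi=\Theta^{\theta_d}y_d\cdots\Theta^{\theta_1}y_1\;\psi\qquad(d\geq 1).
\]
Here $\psi$ is a linear formula, each $y_j$ is a tuple of $|y_j|\geq 1$ variables ranging over the integers of $[0,R)$, and $\theta_j$ is a polynomial with $1\leq\theta_j\leq R^{|y_j|}$. The quantifier $\Theta^{\theta}y$ means ``for at least $\theta$ values of $y$''. We write $\Phi_0\equals\psi$ and $\Phi_j\equals\Theta^{\theta_j}y_j\,\Phi_{j-1}$.
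\end{Definition}

For a single variable, $\Theta^1$ is $\exists$ and $\Theta^R$ is $\forall$.

\begin{Lemma}\label{lemDef}
Let $\rho(N,v_1,\ldots,v_k)$ be decidable in linear time. For every large enough $e$ there is a threshold formula of range $R=N^e$, with free variables $v_1,\ldots,v_k$, which is equivalent to $\rho$ whenever $N\geq 2$ and $v_1,\ldots,v_k<N$.
\end{Lemma}

\begin{proof}
Take the formula of Theorem~\ref{thBW}. When $v_1,\ldots,v_k<N$, all its quantified variables stay below a fixed power $N^{e_0}$. We let them range over $[0,N^{e_0})$, keep the original bounds as conditions inside the formula, and pass to prenex form. Let $e\geq e_0$ be so large that every subterm then has a value below $R=N^e$. We may extend the range of each quantified variable $y$ to $[0,R)$, provided that we replace $y$ in the quantifier-free part by $\min(y,N^{e_0}-1)$. Now introduce an innermost existential variable for each of these minima and for each subterm. The quantifier-free part becomes the conjunction of a linear formula $\chi$ and of a fixed number of conditions $yy'\geq z$ and $yy'\leq z$, where $y,y',z$ are variables.

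Each of these conjuncts can be written as $\Theta^{R^2}(\sigma,a,b)\,\omega$ with $\omega$ linear. For $\chi$, take $\sigma=0\wedge\chi$. For $yy'\geq z$, take
\[
\omega\equals(\sigma=0\wedge a<y\wedge b<y')\vee(\sigma=1\wedge a+Rb\geq z),
\]
which has $yy'+R^2-z$ solutions. For $yy'\leq z$, take $\sigma\leq 1\wedge\neg\omega$, which has $R^2-yy'+z$ solutions. Let $\omega_0,\ldots,\omega_h$ be the formulas so obtained; we may assume that $R>h$. The whole conjunction is equivalent to $\forall l\;\Theta^{R^2}(\sigma,a,b)\bigwedge_{i\leq h}(l=i\rightarrow\omega_i)$.
\end{proof}

\begin{Lemma}\label{lemCH}
For every $\mathcal{L}\in\CH$ there are a constant $c$ and a threshold formula $\Phi$ without free variables such that $w\in\mathcal{L}$ if and only if $\Phi$ is true for $N=N_c(w)$.
\end{Lemma}

\begin{proof}
Use Theorem~\ref{thWT}. If $c$ is large, then every $2^{p_j}$ divides $N=N_c(w)$, and the relation $\rho(w,v_1\bmod 2^{p_1},\ldots,v_k\bmod 2^{p_k})$ extends to a linear-time relation of $(N,v_1,\ldots,v_k)$. Express it by Lemma~\ref{lemDef}. Each $\mathsf{M}v_j$ can now be read as ``for more than half of the $v_j<N$'', that is, as $\Theta^{N+1}(\sigma_j,v_j)$ with the side condition $\sigma_j\leq 1\wedge v_j<N$. As all thresholds are positive, the side conditions can be moved into the quantifier-free part.
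\end{proof}

\section{\EDF{} scheduling of a fixed number of tasks}\label{edf}

This section has five parts. We define register programs in Section~\ref{secProg} and show in Section~\ref{secSim} that \EDF{} executes them. Section~\ref{secStreams} studies what a program of fixed length can compute. We combine these results in Section~\ref{secMain}, and treat a polynomial particular case in Section~\ref{secEasy}.

\subsection{Register programs}\label{secProg}

\begin{Definition}[Program]
A \emph{program} acts on integer registers $x=(x_1,\ldots,x_m)$, $m\geq 3$. It is a finite sequence of instructions, which is executed once in each \emph{round} $t=0,1,2,\ldots$ The instructions are:
\begin{description}
\item[permute$(\pi)$] $x\leftarrow(x_{\pi(1)},\ldots,x_{\pi(m)})$, for a permutation $\pi$;
\item[shift$(c)$] $x\leftarrow x+c$, for a vector $c\in\mathbb{Z}^m$;
\item[sort] $(x_1,x_2)\leftarrow(\min(x_1,x_2),\max(x_1,x_2))$;
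\item[add] $(x_1,x_m)\leftarrow(0,x_1+x_m)$;
\item[pulse$(c,k)$] if $t\equiv-1\pmod k$ then $x_1\leftarrow x_1+c$, for an amount $c\geq 1$ and a modulus $k\geq 2$.
\end{description}
All registers are initially $0$. The first $r$ registers are \emph{kept} from one round to the next, and the others are set to $0$ before each round. The \emph{output} of a round is the value of $x_m$ at its end.
\end{Definition}

\begin{Definition}[Normal program]
A program with $E$ pulse instructions is \emph{normal with bound $W$} if $r+E<m$, if all registers always have absolute value less than $W$, and if at the end of every round
\[
0\leq x_1\leq\cdots\leq x_r\qquad\text{and}\qquad x_{r+1}=\cdots=x_{r+E}=0.
\]
\end{Definition}

\subsection{Execution of a program by \EDF}\label{secSim}

Consider a normal program with bound $W$, and let $M\geq 2$ be a common multiple of its moduli. Let $I_0$ be a permutation which turns $(x_1,\ldots,x_r,0,\ldots,0)$ into $(0,\ldots,0,x_1,\ldots,x_r,0)$. We insert $I_0$ and its inverse at the beginning of the program, and the identity permutation at the end. Let $I_0,I_1,\ldots,I_{\ell-1}$ be the resulting instructions, and put
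\[
L\equals 2W,\qquad S\equals(M-1)(m+10)L,\qquad F\equals\ell S,\qquad\delta\equals\frac{F}{M-1}=\ell(m+10)L.
\]
Round $t$ will take place in the \emph{frame} $[tF,(t+1)F)$. The frame is divided into $\ell$ \emph{slots} of length $S$, one for each instruction.

With $I_j$ we associate vectors $\alpha^j,\beta^j\in\mathbb{Z}^m$. Their role is the following. If $I_j$ turns $x$ into $y$, then $m$ jobs will enter slot $j$ with remaining requirements $\alpha^j+x$, and the $m$ processors will be handed over to the next jobs at times $\beta^j+y$ after the start of the slot. Let $e_1,\ldots,e_m$ be the unit vectors and $\lambda\equals(3L,4L,\ldots,(m+2)L)$. Let $\kappa_i$ be $3$ for $i\leq r$, $2$ for $r<i\leq r+E$, $1$ for $r+E<i<m$, and $0$ for $i=m$.
\[
\begin{array}{l|l|l}
I_j&\alpha^j&\beta^j\\\hline
j=0&\text{(not needed)}&2Le_m\\
\text{permute}(\pi),\ 0<j<\ell-1&\sum_i\lambda_ie_{\pi(i)}-2Le_m&\lambda\\
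\text{shift}(c)&\lambda-2Le_m&\lambda-c\\
\text{sort}&\lambda+Le_1-2Le_m&\lambda+Le_1\\
\text{add}&\lambda-2Le_1-Le_m&\lambda-Le_1\\
\text{pulse}(c,k)&\lambda-2Le_m&\lambda\\
j=\ell-1&\sum_i(S-\kappa_iL)e_i-2Le_m&\text{(not needed)}
\end{array}
\]
The entries of a shift vector have absolute value less than $2W=L$. Hence $0\leq\beta^j_i\leq(m+3)L$ and $L\leq\alpha^j_i\leq S$.

The system $\tau$ is synchronous, has implicit deadlines, and consists of the following tasks:
\begin{itemize}
\item the \emph{tick}, with requirement $2L$ and period $S$;
\item $r$ \emph{carriers}, each with requirement $3L$ and period $F+\delta$;
\item for each instruction $I_j=\text{pulse}(c,k)$, a \emph{clock} with requirement $2L(k-1)+c$ and period $kF$;
\item for $0\leq j\leq\ell-2$ and $1\leq i\leq m$, a \emph{wire} $w_{j,i}$ with requirement $S-\beta^j_i+\alpha^{j+1}_i$ and period $F$.
\end{itemize}
The tasks are indexed in this order: the tick, the carriers, and then, for $j=0,1,\ldots,\ell-2$, the clock of $I_j$ (if any) followed by $w_{j,1},\ldots,w_{j,m}$. Every requirement is positive and at most the corresponding period.

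\begin{Lemma}\label{lemSim}
The system $\tau$ is \EDF-feasible upon $m$ processors if and only if the output of the program is at most $0$ in each of the rounds $0,\ldots,M-1$.
\end{Lemma}

\begin{proof}
All periods divide $MF=(M-1)(F+\delta)$. If the jobs released before $MF$ meet their deadlines, then the schedule repeats from $MF$. So we only consider the frames $t\leq M-1$.

\emph{Priorities.} For $t\leq M-2$, job number $t$ of a carrier (counting from $0$) is released at $tF+t\delta\leq(t+1)F-\delta$, and its deadline lies in $[(t+1)F+\delta,(t+2)F]$. We call it \emph{new} in frame $t$ and \emph{old} in frame $t+1$. The current job of a clock of modulus $k$ is \emph{due} in frame $t$ if $t\equiv-1\pmod k$. Its deadline is then $(t+1)F$, like that of the wires. Otherwise it is \emph{early}, and its deadline is at least $(t+2)F$. In frame $t$ the jobs therefore form four classes, of decreasing priority:
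\begin{enumerate}
\item the tick jobs and the old carrier jobs;
\item the wire jobs and the due clock jobs, in index order;
\item the new carrier jobs, in index order;
\item the early clock jobs.
\end{enumerate}

\emph{Invariant.} We prove by induction on $t$ that, if all outputs before round $t$ are at most $0$, then the following holds at time $tF$. All deadlines up to $tF$ have been met. The old job of carrier $i$ needs $x_i$ more units, where $x_i$ is the value of register $i$ at the start of round $t$. The current job of a clock of modulus $k$ has received exactly $2L\,(t\bmod k)$ units, so that a due job needs exactly its amount $c$. This is true for $t=0$, where we regard the missing old jobs as complete. Assume it for $t$, and measure time from $tF$.

\emph{Slots $0$ to $\ell-2$.} Let $x$ and $y$ be the register vectors before and after $I_j$ in round $t$. We claim that $w_{j,i}$ starts at time $jS+\beta^j_i+y_i$ and runs until $(j+1)S$, when it still needs $\alpha^{j+1}_i+y_i$ units. We also claim that by then all earlier released jobs of higher priority than $w_{j,1}$ are complete, and that no job of lower priority than $w_{j,m}$ has run in this frame.

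It is enough to show that the jobs of higher priority than $w_{j,1}$ give up the $m$ processors, for the rest of the slot, at times $\beta^j_1+y_1\leq\cdots\leq\beta^j_m+y_m$ after its start. Indeed these times are less than $S$, and $w_{j,1},\ldots,w_{j,m}$ take the processors in this order. By the choice of its requirement, $w_{j,i}$ has $\alpha^{j+1}_i+y_i>0$ units left at the end of the slot. So none of these jobs completes in the slot, and nothing of lower priority runs.

In slot $0$ the tick and the old carrier jobs use at most $r+1\leq m$ processors. They complete at times $2L$ and $x_1\leq\cdots\leq x_r<W$, and meet their deadlines. The processors are thus given up at times $(0,\ldots,0,x_1,\ldots,x_r,2L)=\beta^0+y$.

Let $j\geq 1$. By the claim for $j-1$, the jobs $w_{j-1,1},\ldots,w_{j-1,m}$ enter the slot with remaining requirements $\alpha^j+x$. A tick job is released and preempts the last of them, $w_{j-1,m}$, which resumes at the first completion of a job.

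Suppose that $I_j$ is \textbf{add}. The first job to complete is $w_{j-1,1}$, at time $L+x_1<2L$ after the start of the slot. Then $w_{j-1,m}$, which needs $(m+1)L+x_m$ units, resumes and completes at $(m+2)L+x_1+x_m$. The tick gives up its processor at $2L$, and $w_{j-1,i}$ does so at $\lambda_i+x_i$ for $1<i<m$. These times form the vector $\beta^j+y$, which is increasing because $|y_i|<L/2$.

For any other instruction, $\alpha^j_i+x_i>2L$ for all $i<m$. So the tick completes first, and merely delays $w_{j-1,m}$ by $2L$. The wire jobs complete at times $\alpha^j+2Le_m+x$. For \textbf{permute}, \textbf{shift} and \textbf{sort}, the table and the bound $|x_i|<L/2$ show that these times, in nondecreasing order, form $\beta^j+y$. In the case of \textbf{sort}, the first two are $4L+\min(x_1,x_2)$ and $4L+\max(x_1,x_2)$. For \textbf{pulse} the times are $\lambda+x$, which is $\beta^j+y$ if the clock job is early. If it is due, it takes the first processor at $3L+x_1$ and gives it up at $3L+x_1+c=3L+y_1<4L+y_2$. This proves the claim.

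\emph{The last slot.} Let $x$ be the register vector at the end of the round. Here too the tick completes first and delays $w_{\ell-2,m}$ by $2L$. So for $i<m$ the job $w_{\ell-2,i}$ completes at time $F-\kappa_iL+x_i<F$, and $w_{\ell-2,m}$ would need to run until $F+x_m$. It meets its deadline if and only if the output $x_m$ is at most $0$. All other deadlines in $(0,F]$ are met.

Suppose that $x_m\leq 0$ and $t\leq M-2$. Since the program is normal, the first $r$ processors are given up at times $F-3L+x_1\leq\cdots\leq F-3L+x_r$, the next $E$ exactly at $F-2L$, and the others later. The new carrier jobs were released by $F-\delta\leq F-3L$. Hence carrier $i$ runs from $F-3L+x_i$ to $F$, and has $x_i$ units left. There are at most $E$ early clock jobs, each of which needs more than $2L$ units. They run exactly during $[F-2L,F)$. The invariant therefore holds for $t+1$, and the lemma follows.
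\end{proof}

\begin{Corollary}\label{corVariants}
Give the carriers period $F$ instead of $F+\delta$, together with either \textit{(a)} offset $L$ and deadline $F$, or \textit{(b)} offset $0$ and deadline $2F$. The resulting system is \EDF-feasible upon $m$ processors if and only if the output is at most $0$ in every round.
\end{Corollary}

\begin{proof}
The induction above uses two facts about job number $t$ of a carrier. It is released in frame $t$, at least $3L$ before the end of the frame, and its deadline lies in $[(t+1)F+W,(t+2)F]$. Both facts now hold for all $t\geq 0$.
\end{proof}

\subsection{Programs of fixed length}\label{secStreams}

\begin{Definition}[Scheme]
A \emph{scheme} is a program which is fixed, except that the entries of its shift vectors are polynomials, its amounts are positive polynomials, and its moduli are fixed powers of $N$. Moreover, at the end of every round each kept register must lie in $[0,Z]$ for some positive polynomial $Z$, its \emph{capacity}.
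\end{Definition}

\begin{Lemma}\label{lemNormal}
Every scheme can be turned into a scheme with the same outputs and moduli which is normal with a polynomial bound.
\end{Lemma}

\begin{proof}
Let $Z$ be a polynomial which bounds all capacities. For $i\leq r$, add $iZ$ to $x_i$ at the end of each round, and replace $x_i$ by $\max(x_i-iZ,0)$ at the start of each round. The latter takes a shift and a sort against an unused register. The kept registers are now nonnegative and sorted at the end of each round. Insert $E$ further unused registers after them, and put the output last. A round consists of a fixed number of instructions applied to polynomially bounded values, so a polynomial $W$ bounds all registers.
\end{proof}

We describe schemes with the following conventions. Thanks to permutations, instructions apply to any registers, and an unused register can be loaded with any polynomial constant. So we can evaluate expressions built from $\min$, $\max$, $+$ and constants. An operation \emph{consumes} its arguments, but one sort yields both the minimum and the maximum. In particular, for a constant $c$ we can \emph{withdraw up to $c$} from a register $z$: this produces $\min(z,c)$ and leaves $\max(z,c)-c=z-\min(z,c)$ in $z$. Each round ends, without further mention, with $z\leftarrow\min(\max(z,0),Z)$ for every kept register $z$ of capacity $Z$.

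Let $H\geq N$ be a fixed power of $N$. A \emph{stream} is a sequence of bits $b(t)$, $t\geq 0$, which may depend on $N$ and satisfies $b(t+H)=b(t)$.

\begin{Definition}[Available stream]
A stream $b$ is \emph{emitted} if, for every positive polynomial $U$, there are a scheme and a fixed integer $d$ such that the output of round $t$ is $U\,b(t)$ for all $N\geq 2$ and $t\geq dH$. It is \emph{available} if both $b$ and $1-b$ are emitted.
\end{Definition}

Schemes can be run side by side on disjoint registers. So, although values cannot be copied, a new scheme may use any fixed number of \emph{inputs} of the form $U\,b(t)$ or $U(1-b(t))$, for available streams $b$ and positive polynomials $U$. These inputs are correct from some round $dH$ on.

For a fixed power $k$ of $N$ which divides $H$, let $q_k(t)\equals[t\equiv-1\pmod k]$.

\begin{Lemma}\label{lemBool}
The streams $q_k$ are available, and so is every fixed Boolean combination of available streams.
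\end{Lemma}

\begin{proof}
Constant streams, including $q_1$, are clearly available. For $k\geq N$, applying $\text{pulse}(U,k)$ to an unused register emits $q_k$. To emit $1-q_k$, keep a register $z$ of capacity $kU$. In each round, withdraw up to $U$ from $z$ as the output, and then apply $\text{pulse}((k-1)U,k)$ to $z$. After each pulse the output is $U$ for $k-1$ rounds, and it is $0$ in the round of the next pulse.

Available streams are closed under negation by definition. They are closed under conjunction because $U\,bb'=\min(Ub,Ub')$ and $U(1-bb')=\max(U(1-b),U(1-b'))$.
\end{proof}

Let $z$ be a kept register of capacity $Z$, and let $z_0\leq Z$ be zero or a positive polynomial. To \emph{reset $z$ to $z_0$ every $k$ rounds}, we execute at the end of each round
\[
z\leftarrow\min\bigl(\max(z,0),\,Z(1-q_k(t))\bigr)+z_0\,q_k(t).
\]
With correct inputs, this leaves any $z\in[0,Z]$ unchanged if $q_k(t)=0$. If $q_k(t)=1$ it gives $z_0$, whatever happened before. So if the inputs are correct from round $dH$ on, the effect of the earlier rounds is erased before round $(d+1)H$. In the next two proofs we only consider the rounds from $(d+1)H$ on.

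A register cannot be read without losing what is read. In both proofs we therefore store the information at a scale $V=HU$, so that it survives $H$ readings of size $U$.

\begin{Lemma}\label{lemCount}
Let $b_1,\ldots,b_h$ be available, let $a_0,\ldots,a_h$ be polynomials, and let $k$ be a fixed power of $N$ which divides $H$. Put
\[
s(t)\equals a_0+\sum_{u=k\lfloor t/k\rfloor}^{t}\;\sum_{i=1}^{h}a_i\,b_i(u).
\]
Then $[s(t)\geq 1]$ is available. The same holds if the sum over $u$ stops at $t-1$.
\end{Lemma}

\begin{proof}
The complement $[1-s(t)\geq 1]$ has the same form, so it suffices to emit the stream. Let $V\equals HU$, and let $Z_0$ be a fixed power of $N$ larger than $V(1+|a_0|+H\sum_{i\geq 1}|a_i|)$. Keep a register $z$ of capacity $2Z_0$, and do the following in each round.
\begin{enumerate}
\item Add $V\sum_{i\geq 1}a_ib_i(t)$ to $z$. To do so, write $a_i=a'-a''$ with $a'$ and $a''$ positive polynomials, and use $Va_ib_i=Va'b_i+Va''(1-b_i)-Va''$.
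\item Withdraw up to $Z_0$ from $z$ and put it aside. Withdraw up to $U$ from what remains, as the output. Then add back to $z$ the part which was put aside.
\item Reset $z$ to $Z_0+Va_0$ every $k$ rounds.
\end{enumerate}
At the start of step 2 we have $z=Z_0+Vs(t)-\varepsilon$, where $\varepsilon$ is the total output since the last reset. Thus $0\leq\varepsilon\leq(k-1)U\leq V-U$, and $z$ stays in $[0,2Z_0]$ between the steps. If $s(t)\geq 1$, then $z\geq Z_0+U$ and the output is $U$. If $s(t)\leq 0$, then $z\leq Z_0$ and the output is $0$. For the last assertion, exchange steps 1 and 2.
\end{proof}

\begin{Lemma}\label{lemAut}
Let $b_g$, $g\in\Gamma$, be available streams such that in each round $t$ exactly one of them is $1$, say for $g=g_t$. Put $\xi(t)\equals(g_t\circ g_{t-1}\circ\cdots\circ g_{H\lfloor t/H\rfloor})(1)$. Then $[\xi(t)\in A]$ is available for every $A\subseteq\{1,\ldots,5\}$.
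\end{Lemma}

\begin{proof}
Since $A$ is arbitrary, it suffices to emit the stream. Keep registers $z_1,\ldots,z_5$ of capacity $V\equals HU$, and let $z'_1,\ldots,z'_5$ be registers which start each round at $0$. For each pair $(p,g)\in\{1,\ldots,5\}\times\Gamma$ in turn, sort $z_p$ against an input $Vb_g(t)$. Add the minimum to $z'_{g(p)}$, and use the maximum to set
\[
z_p\leftarrow\max(z_p,Vb_g(t))+V(1-b_g(t))-V.
\]
Recall that $0\leq z_p\leq V$. If $b_g(t)=0$, nothing changes. If $b_g(t)=1$, the content of $z_p$ is moved to $z'_{g(p)}$. When all pairs have been treated, exchange each $z_p$ with $z'_p$. Withdraw up to $U$ from each $z_p$ with $p\in A$, and output the sum. Finally, reset $(z_1,\ldots,z_5)$ to $(V,0,0,0,0)$ every $H$ rounds.

At the time of the withdrawals in round $t$, only $z_{\xi(t)}$ is nonzero, and it holds at least $V-(H-1)U=U$. So the output is $U\,[\xi(t)\in A]$.
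\end{proof}

\begin{Lemma}\label{lemFormula}
Let $\Phi$ be a threshold formula of range $R$ with one free variable and fewer than $K$ quantified variables. Let $H=R^K$, and let $t_0,\ldots,t_{K-1}$ be the digits of $t\bmod H$ in radix $R$, the least significant first. Then $q_{H/R}(t)\,[\Phi(t_{K-1})]$ is available, and so is the truth value of every linear formula in the digits.
\end{Lemma}

\begin{proof}
For $0\leq t<H$ we have
\[
t_j=\lfloor t/R^j\rfloor-R\lfloor t/R^{j+1}\rfloor=\sum_{u=0}^{t-1}\bigl(q_{R^j}(u)-R\,q_{R^{j+1}}(u)\bigr).
\]
So every linear inequality in the digits is available, by Lemma~\ref{lemCount} with $k=H$. Lemma~\ref{lemBool} extends this to linear formulas.

Identify $y_1$ with the lowest $|y_1|$ digits, $y_2$ with the next $|y_2|$ digits, and so on, and identify the free variable with $t_{K-1}$. Let $k_j\equals R^{|y_1|+\cdots+|y_j|}$ and $b_j(t)\equals q_{k_j}(t)\,[\Phi_j]$, where $\Phi_j$ is evaluated on the digits of $t$. We have just seen that $b_0$ is available. Let $j\geq 1$ and $q_{k_j}(t)=1$. Among the rounds $u$ with $t-k_j<u\leq t$, those with $q_{k_{j-1}}(u)=1$ present each value of $y_j$ exactly once, and their higher digits are those of $t$. Hence, for all $t$,
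\[
b_j(t)=q_{k_j}(t)\,\Bigl[\,\sum_{u=k_j\lfloor t/k_j\rfloor}^{t}b_{j-1}(u)\geq\theta_j\Bigr].
\]
By induction, using Lemmas~\ref{lemBool} and~\ref{lemCount}, every $b_j$ is available. Since $k_d$ divides $H/R$, the required stream is $q_{H/R}\,b_d$.
\end{proof}

\subsection{The complexity of exact \EDF-feasibility tests}\label{secMain}

\begin{Theorem}\label{thMain}
Let $X$ be a serial set. In each of the following classes there is a polynomial family such that $\tau(N)$ is \EDF-feasible if and only if $N\in X$:
\begin{enumerate}
\item synchronous systems with implicit deadlines;
\item systems with offsets, implicit deadlines and harmonic periods;
\item synchronous systems with arbitrary deadlines and harmonic periods.
\end{enumerate}
The three families have the same numbers of tasks and of processors. In the third family no two jobs have the same absolute deadline.
\end{Theorem}

\begin{proof}
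Let $g(N,i)$ define $X$. By Lemma~\ref{lemDef} there are threshold formulas $\Phi^\gamma(i)$, $\gamma\in\Gamma$, with a common range $R$, such that for $i<N$ the formula $\Phi^\gamma(i)$ holds if and only if $g(N,i)=\gamma$. Let $K$ exceed the number of quantified variables of each of them, and let $H=R^K$. For each $\gamma$ other than the identity put
\[
b_\gamma(t)\equals q_{H/R}(t)\,[t_{K-1}<N]\,[\Phi^\gamma(t_{K-1})],
\]
and let $b_{\mathrm{id}}(t)$ be $1$ exactly when all of these are $0$. These streams are available by Lemmas~\ref{lemBool} and~\ref{lemFormula}. During the rounds $0,\ldots,H-1$ they present the maps $g(N,0),\ldots,g(N,N-1)$ in this order, with identity maps in all other rounds. By Lemma~\ref{lemAut} there are a scheme and a fixed $d$ such that the output is $[\xi(t)\neq 1]$ for $t\geq dH$. If in addition $t\equiv-1\pmod H$, this output is $[N\notin X]$.

Let $M$ be a fixed power of $N$ which is at least $(d+1)H$ and at least every modulus of the scheme. Apply $\text{pulse}(1,M)$ to an unused register, and output the minimum of this register and the former output. The new output is $[N\notin X]$ in the rounds $t\equiv-1\pmod M$, and it is at most $0$ in all other rounds.

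Make this scheme normal by Lemma~\ref{lemNormal}, and apply the construction of Section~\ref{secSim}. The numbers $m$, $r$, $E$ and $\ell$ are fixed, and $W$, $M$ and all constants of the program are polynomials. So we obtain a polynomial family with $1+r+E+m(\ell-1)$ tasks. By Lemma~\ref{lemSim}, $\tau(N)$ is \EDF-feasible if and only if $N\in X$. This is the first family.

The other two come from Corollary~\ref{corVariants}. Their periods are $S$, $F=\ell S$, and multiples of $F$ by powers of $N$, so they are harmonic. To remove the ties from the third family, multiply all its parameters by $n+1$, where $n$ is the number of tasks, and then add $i$ to $D_i$. The priority order of the jobs is unchanged, so the schedule is only rescaled. All completion times are multiples of $n+1$, and hence exactly the same jobs meet their deadlines.
\end{proof}

\begin{Corollary}\label{corMain}
There are constants $n_0$ and $m_0$ such that, in each of the three classes of Theorem~\ref{thMain}, deciding the \EDF-feasibility of $n_0$ tasks upon $m_0$ identical processors is $\PSPACE$-complete.
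\end{Corollary}

\begin{proof}
Hardness follows from Lemma~\ref{lemSerial} and Theorem~\ref{thMain}. For membership, consider a time $t\geq O_{\max}$ up to which no deadline is missed. The future of the schedule is determined by $t\bmod P$ and by the outstanding work of each task, which is at most $C_i\lceil D_i/T_i\rceil$. Such a state has polynomial size. It is enough to simulate the schedule until $O_{\max}$, and then for as many instants as there are states.
\end{proof}

\subsection{The particular case of synchronous implicit deadline systems with harmonic periods}\label{secEasy}

Each class of Theorem~\ref{thMain} imposes two of the three restrictions. Imposing all three changes the answer.

\begin{Theorem}\label{thEasy}
For every fixed $n$, the \EDF-feasibility of $n$ synchronous implicit deadline tasks with harmonic periods upon identical processors is decidable in polynomial time.
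\end{Theorem}

\begin{proof}
Discard every job which is unfinished at its deadline; this does not affect the first miss. Define the \emph{type} of a job with absolute deadline $d$ as the largest period $T$ which divides $d$. A task with a longer period has no deadline in $(d-T,d]$. So the jobs with deadline at most $d$ which can be active in $[d-T,d)$ are those released in this interval by the tasks of period at most $T$. They are translates of the corresponding jobs of $[0,T)$, with the same priority order. Hence the time for which a job is active, and whether it misses its deadline, depend only on its task and its type. It remains to compute these data for the at most $n^2$ jobs whose absolute deadline is equal to a period.

We treat these jobs by decreasing priority. Let $J$ be the next one, with deadline $T$. A job of higher priority either has a smaller type, or has deadline $T$ and was already treated. In both cases its data are known. Write an instant $t<T$ in the mixed radix system given by the distinct periods. The type of the current job of $\tau_i$ depends only on which digits of $t$ are maximal. Whether that job is active depends on a comparison of $t\bmod T_i$ with a known number. So, for any interval $[a,b)\subseteq[0,T)$, the condition ``$t\in[a,b)$ and fewer than $m$ jobs of higher priority than $J$ are active at $t$'' is determined by comparing each of at most $n$ digits with $O(n^2)$ known numbers. Its solutions form a bounded number of disjoint boxes, and can be counted in polynomial time. Binary search then gives the completion time of $J$, or shows that $J$ misses its deadline.
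\end{proof}

\section{Task-level fixed-priority scheduling of a fixed number of tasks}\label{ftp}

Under \EDF{} a few tasks can pass information around indefinitely. Under task-level fixed priorities, information only flows from a task to those of lower priority. In Section~\ref{secUpper} we show that each task then adds at most one level of counting. In Section~\ref{secRM} we show that any fixed number of levels is attained.

\subsection{Asynchronous constrained deadline systems}\label{secUpper}

\begin{Theorem}\label{thUpper}
For every fixed $n$, the feasibility of $n$ constrained deadline tasks with offsets, under a given task-level priority order upon $m$ identical processors, belongs to $\CP{n}$.
\end{Theorem}

\begin{proof}
Let $\tau_1,\ldots,\tau_n$ be in order of decreasing priority, and again discard jobs at their deadlines. Let $\act_i(t)$ say that $\tau_i$ has an active job at instant $t$. Let $\mathrm{free}_i(a,b)$ be the number of instants $u\in[a,b)$ at which fewer than $m$ of $\act_1(u),\ldots,\act_{i-1}(u)$ hold. For $t\geq O_i$, if $a$ is the last release of $\tau_i$ not after $t$, then
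\[
\act_i(t)\iff t<a+D_i\ \text{ and }\ \mathrm{free}_i(a,t)<C_i.
\]
The job released at $a$ misses its deadline if and only if $\mathrm{free}_i(a,a+D_i)<C_i$. For $i=1$ both conditions are in $\mathsf{P}$. For $i>1$ both are in $\mathsf{PP}$ with an oracle for $\act_1,\ldots,\act_{i-1}$. By induction they are in $\CP{i-1}$.

The same formula shows, by induction on $i$, that $\act_i(t+P)=\act_i(t)$ for $t\geq O_{\max}+T_1+\cdots+T_i$. So if some job misses its deadline, then so does one released before $O_{\max}+\sum_iT_i+P$. Such a release time has polynomial length. Infeasibility therefore belongs to $\mathsf{NP}^{\CP{n-1}}\subseteq\CP{n}$, and the latter class is closed under complement.
\end{proof}

\begin{Corollary}
Unless $\CH=\PSPACE$, none of the problems of Corollary~\ref{corMain} reduces to the problem of Theorem~\ref{thUpper}, for any fixed $n$.
\end{Corollary}

\subsection{\RM{} scheduling of synchronous implicit deadline systems}\label{secRM}

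We first show that a fixed number of synchronous tasks can single out the integer points of a union of polyhedra. We say that a task with requirement $C$ and period $T$ is \emph{on} at instant $t$ if $t\bmod T<C$. For a task which never waits, these are the instants at which it runs.

\begin{Lemma}\label{lemWindows}
Let $K,h\geq 1$ be fixed and let $Y$ be a positive polynomial. Let $G_1,\ldots,G_h$ be disjoint sets of nonzero vectors $v=(v_0,\ldots,v_{K-1})$, each defined within $\{0,\ldots,Y\}^K$ by a fixed conjunction of linear inequalities with polynomial coefficients. Let $Q=2N^e$ with $e$ large enough, and let $D=Q^{h+K}$. Then there are a positive polynomial $\Lambda_0$ and a fixed number of tasks with polynomial parameters, whose periods are at most $\Lambda_0$ and divide $\Lambda_0D$, with the following property. All these tasks are on at an instant $t\in[0,\Lambda_0D)$ if and only if $t=0$ or
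\[
t=\Lambda_0\Bigl(Q^{i-1}+Q^h\sum_jv_jQ^j\Bigr)\quad\text{for some $i$ and some $v\in G_i$.}
\]
\end{Lemma}

\begin{proof}
Let $k=h+K$. Write $u\in[0,D)$ in radix $Q$, with digits $(u_0,\ldots,u_{k-1})=(z_1,\ldots,z_h,v_0,\ldots,v_{K-1})$, and put $\eta\equals z_1+\cdots+z_h$. We say that $u$ \emph{passes the test} $(A,\gamma)$ if $uA\bmod D<\gamma$. We look for tests which are all passed exactly when $u=0$, or when $z$ is the $i$-th unit vector and $v\in G_i$ for some $i$. Notice that $u=0$ passes every test with $\gamma>0$.

The test $(Q^{k-1-j},(Y+1)Q^{k-1})$ says that $u_j\leq Y$. We include it for every $j$, and assume from now on that all digits are at most $Y$. For a linear form $\phi(u)=\sum_ja_ju_j$ put $A_\phi\equals\sum_ja_jQ^{k-1-j}$ (Kronecker substitution). The forms used below do not depend on $Q$, so we may assume that $kY\sum_j|a_j|<Q/2$ for each of them. Expanding the product gives
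\[
uA_\phi\equiv\phi(u)\,Q^{k-1}+\varepsilon\pmod D,\qquad|\varepsilon|<Q^{k-1},\qquad|\phi(u)|\leq Q/2-1,
\]
where $\varepsilon\geq 0$ if all $a_j$ are nonnegative. So the test $(A_\eta,2Q^{k-1})$ says that $\eta\leq 1$, and we include it. Moreover, the test $(A_\phi,D/2)$ is passed if $\phi(u)\geq 1$ and is failed if $\phi(u)\leq-1$. We include it for $\phi=2\mu+\eta$, where $\mu$ runs through the following forms:
\begin{itemize}
\item $Y\eta-v_j$, for each $j$;
\item $a\cdot v-b\eta+B(\eta-z_i)$, for each $i$ and each inequality $a\cdot v\geq b$ of $G_i$, where the polynomial $B$ bounds all values of $|a\cdot v-b|$ on $\{0,\ldots,Y\}^K$.
\end{itemize}
If $\eta=0$ and $v\neq 0$, a test of the first kind fails. If $\eta=1$, say $z_i=1$, then each of these tests says that $\mu\geq 0$, and together they say that $v\in G_i$. So the tests are as required.

Each test has $|A|<D$ and $0<\gamma\leq D$. Add $2D$ to each $A$, which does not change the test and ensures that $A>D$. Let $\Lambda_0$ be the product of all these numbers $A$. For each test take a task with requirement $\gamma\Lambda_0/A$ and period $T=D\Lambda_0/A$. Since $u\Lambda_0\bmod T=(\Lambda_0/A)(uA\bmod D)$, this task is on at instant $u\Lambda_0$ if and only if $u$ passes the test. One more task, with requirement $1$ and period $\Lambda_0$, excludes the instants which are not multiples of $\Lambda_0$.
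\end{proof}

\begin{Theorem}\label{thRM}
For every threshold formula $\Phi$ without free variables, there is a polynomial family of synchronous implicit deadline systems such that $\tau(N)$ is \RM-feasible if and only if $\Phi$ is false for $N$.
\end{Theorem}

\begin{proof}
Let $\Phi=\Theta^{\theta_d}y_d\cdots\Theta^{\theta_1}y_1\,\psi$ have range $R$. We use one task for $\psi$ and one task for each quantifier. The task of a quantifier counts by being delayed.

\emph{Marked vectors.} Let $K=1+\sum_j|y_j|$ and $Y=R+d$. Divide the coordinates of $v\in\{0,\ldots,Y\}^K$ into groups: group $0$ is $v_0$, group $1$ consists of the next $|y_1|$ coordinates, and so on. When the coordinates of a group $j\geq 1$ lie in $[1,R]$, they represent a value of $y_j$, obtained by subtracting $1$ from each. We mark:
\begin{itemize}
\item at level $0$, the vectors whose coordinates in groups $1,\ldots,d$ lie in $[1,R]$, and in which $v_0$ is $0$ if $\psi$ is true and $1$ if $\psi$ is false;
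\item at level $j$, for $1\leq j<d$, the vectors whose coordinates in groups above $j$ lie in $[1,R]$, and whose other coordinates are all equal to $R+j$.
\end{itemize}
Each level $j\geq 1$ is defined by one conjunction of inequalities. Level $0$ is a disjoint union of a fixed number of such sets, according to the truth values of the inequalities in $\psi$. Put
\[
n_j\equals R^{|y_j|},\qquad\nu_0\equals 1,\qquad\nu_j\equals n_j\nu_{j-1}+1,\qquad B_j\equals n_j(\nu_{j-1}-1)\qquad(1\leq j\leq d).
\]
Apply Lemma~\ref{lemWindows} to all these sets, with $Q>\max(\nu_d,Y+1)$. Call an instant \emph{narrow} if all the tasks of the lemma are on.

\emph{Cells and blocks.} Let $\Lambda\equals\Lambda_0Q^h>\nu_d$, and let $T_j\equals\Lambda Q^{1+|y_1|+\cdots+|y_j|}$ for $0\leq j\leq d$. Divide $[0,T_d)=[0,\Lambda_0D)$ into \emph{cells} of length $\Lambda$, and identify each cell with the vector of the $K$ digits of its number in radix $Q$. The narrow instants are $0$ and one instant in each marked cell.

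A \emph{$j$-block} is an interval $[aT_j,(a+1)T_j)\subseteq[0,T_d)$ with $a$ an integer. It is specified by the digits of the groups above $j$. It is \emph{live} if these lie in $[1,R]$, and it then determines the truth value of $\Phi_j$. For $j<d$, a live $j$-block contains exactly one cell marked at level $j$. We call the narrow instant of that cell the \emph{probe} of the block. A live $0$-block has no other narrow instant. For $1\leq j<d$, the narrow instants of a live $j$-block are those of its $n_j$ live $(j-1)$-blocks, followed by its probe, so there are $\nu_j$ of them. Since level $j\geq 1$ is a single set $G_i$, the distance $p_j$ from the start of the block to its probe is the same polynomial for all live $j$-blocks. Altogether $[0,T_d)$ contains $\nu_d$ narrow instants.

\emph{The system.} Let the lemma provide $g$ tasks. Take $d$ copies of each of them, and $m=gd+1$ processors. Add tasks $\tau_0,\ldots,\tau_d$ with periods $T_0<\cdots<T_d$ and requirements
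\[
C_0\equals\Lambda,\qquad C_j\equals p_j-B_j-\theta_j+1\quad(1\leq j<d),\qquad C_d\equals T_d-B_d-\theta_d.
\]
Since $1\leq B_j+\theta_j<\nu_j<\Lambda$, we have
\begin{equation}\label{eqC}
p_j-\Lambda<C_j\leq p_j\qquad(1\leq j<d).
\end{equation}
The cell of a probe of level $j\geq 1$ is neither the first nor the last of its $0$-block. In particular $\Lambda\leq p_j\leq T_j-\Lambda$, and all requirements are positive. All periods divide $T_d$, so it is enough to examine $[0,T_d)$.

Under \RM{} the $gd<m$ copies have the highest priorities and never wait. They leave exactly one processor at a narrow instant, and at least $d+1$ processors at any other instant. Hence an active job of $\tau_j$ waits exactly at the narrow instants at which one of $\tau_0,\ldots,\tau_{j-1}$ is active. In particular $\tau_0$ never waits. For $1\leq j<d$, each job of $\tau_j$ completes within $C_j+\nu_d\leq p_j+\Lambda\leq T_j$. Only $\tau_d$ can miss a deadline.

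\emph{Claim.} In a live $j$-block, $0\leq j<d$, the task $\tau_j$ is active at every narrow instant other than the probe. At the probe, one of $\tau_0,\ldots,\tau_j$ is active if and only if $\Phi_j$ is true.

For $j=0$ this holds because $\tau_0$ is active exactly in the first cell of each $0$-block. Let $j\geq 1$. The narrow instants before the probe lie in earlier $0$-blocks, hence at distance less than $p_j-\Lambda$ from the start of the $j$-block. By~\eqref{eqC}, $\tau_j$ is active at all of them. Let $c$ be the number of values of $y_j$ for which $\Phi_{j-1}$ is true. By the claim for $j-1$, the job of $\tau_j$ waits at exactly $B_j+c$ instants before the probe. So it is active at the probe if and only if $p_j-B_j-c<C_j$. This means that $c\geq\theta_j$, that is, that $\Phi_j$ is true.

It remains to see that no $\tau_i$ with $i<j$ is active at the probe. The $i$-block which contains the probe has no other narrow instant, because its digits in group $j$ are $R+j$. So the job of $\tau_i$ does not wait before the probe. For $i=0$ it completes at the end of the first cell. For $i\geq 1$ it needs $C_i\leq p_i$ units, and the probe is at distance more than $p_i$ from the start of the $i$-block because $R+j>R+i$. This proves the claim.

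Finally, let $c$ be the number of values of $y_d$ for which $\Phi_{d-1}$ is true. By the claim, no processor is left for $\tau_d$ at exactly $1+B_d+c$ instants of $[0,T_d)$, the first of which is $0$. So $\tau_d$ misses its deadline if and only if $T_d-1-B_d-c<C_d$. This means that $c\geq\theta_d$, that is, that $\Phi$ is true.
\end{proof}

\begin{Corollary}\label{corRM}
For every language $\mathcal{L}\in\CH$ there are constants $n$ and $m$ such that $\mathcal{L}$ reduces to the \RM-feasibility of $n$ synchronous implicit deadline tasks upon $m$ identical processors. In particular, for each level of the polynomial hierarchy or of the counting hierarchy, this problem is hard for that level for some fixed $n$ and $m$.
\end{Corollary}

\begin{proof}
Apply Lemma~\ref{lemCH} to the complement of $\mathcal{L}$, and then Theorem~\ref{thRM}. For the last assertion, take $\mathcal{L}$ complete for the level.
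\end{proof}

\section{Conclusion}\label{conclusion}

We determined how hard exact feasibility analysis can be for a fixed number of periodic tasks, with binary parameters, upon identical multiprocessors. For global \EDF{} with ties broken by task index it is $\PSPACE$-complete, already in the model of Liu and Layland, and also for harmonic periods with offsets or arbitrary deadlines. The simulation-based tests of~\cite{CG} therefore cannot be replaced by tests which are polynomial for each fixed number of tasks, unless $\mathsf{P}=\PSPACE$. For task-level fixed priorities and constrained deadlines, the problems with a fixed number of tasks stay within the counting hierarchy and reach all of its levels.

Our proofs do not locate the smallest numbers of tasks and processors at which hardness begins. In particular, they leave open the case of a fixed number of tasks upon two processors. The two \EDF{} constructions with implicit deadlines use the index order to break ties, and it would be interesting to treat other rules. Finally, all our instances depend on exact timing, so the results say nothing against tests which are allowed a small error in processor speed.

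\end{document}
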